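# Resolvent Comparison for Heterogeneous Second-Moment Profiles through a Lyapunov Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G^z$ be the resolvent of $\frac1nXX^\top$, where $X$ has independent real columns with arbitrary second-moment matrices, and let $\tilde G^z$ be its deterministic equivalent. Louart bounded $\operatorname{Tr}(A(G^z-\tilde G^z))$ in $L^q$ by moments of centered quadratic forms, for tests $A$ measured in operator norm and in Hilbert–Schmidt norm. We give a short, self-contained proof of both theorems, with the same hypotheses and rates. The bias of the resolvent is a symmetric matrix, so the one-sided equation that leave-one-out gives for it is also a Lyapunov equation. Solving this equation controls all classes of columns at once, and removes the need for successive class replacements, conditional pivots and matrix spectral parameters.

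**Keywords:** sample covariance matrices; deterministic equivalents; heterogeneous profiles; Lyapunov equation.

**MSC2020:** 60B20, 15B52.

## Introduction

Let $x_1,\dots,x_n$ be independent, square-integrable random vectors in $\mathbb R^p$. They may have nonzero means and different laws. Put $X=(x_1,\dots,x_n)$ and
$$
\Sigma_i:=\mathbb E[x_ix_i^\top],\qquad G^z:=\Big(\frac1nXX^\top-zI\Big)^{-1},\qquad z\in\mathbb C\setminus[0,\infty).
$$
The problem is to approximate $\operatorname{Tr}(AG^z)$ using only the profile $(\Sigma_i)$.

This question goes back to Marchenko and Pastur [MP67]. Deterministic equivalents were developed for variance profiles in [HLN07], and for columns with different covariances in [WCDS12, BGC16]. Bai and Zhou [BZ08] and Yaskov [Yas16] replaced independence of the coordinates by concentration of quadratic forms. Louart [Lou26] proved two finite-dimensional comparison theorems, one for each test norm, that allow dependent coordinates together with large, noncommuting $\Sigma_i$. These are the theorems we reprove.

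After rescaling $G^z$ to a matrix $H$, leave-one-out gives an equation
$$
PY=E,\qquad Y=P^{-1}-\mathbb EH,\qquad P=\sqrt{-z}\,I+\frac1n\sum_i\gamma_i\Sigma_i,
$$
in which $E$ is small in nuclear norm. To see that the coefficients $\gamma_i$ nearly solve the fixed-point system, one has to bound $\frac1n\sum_i|\gamma_i\operatorname{Tr}(\Sigma_iY)|$. Substituting $Y=P^{-1}E$ loses too much when the $\Sigma_i$ do not commute. The proof in [Lou26] instead replaces the classes of columns one at a time, each against the background formed by the others.

Our observation is that $P$ and $Y$ are symmetric, so that $PY+YP=E+E^\top$. The integral solution of this Lyapunov equation gives
$$
\big|(\Re P)^{1/2}\,Y\,(\Re P)^{1/2}\big|_*\le|E|_*,
$$
and the left side dominates the required sum. One choice of $\gamma$ and one expansion of $E$ then serve for both theorems. When the quadratic forms fluctuate very little, the operator bound also needs a rank-one correction of $P$ for each class.

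Section 1 gives the statements and compares the two proofs. Section 2 is deterministic and Section 3 is probabilistic. Two short lemmas on the profile are proved in Appendix A.

## Notation

We write $[n]=\{1,\dots,n\}$. The symbols $|\cdot|$, $|\cdot|_{\rm op}$, $|\cdot|_{\rm HS}$, $|\cdot|_*$ stand for the Euclidean, operator, Hilbert–Schmidt and nuclear norms, and $|\Sigma|_\nu^\infty:=\max_i|\Sigma_i|_\nu$. We often bound $|Y|_*$ or $|Y|_{\rm HS}$ by testing $\operatorname{Tr}(BY)$ with $|B|_{\rm op}\le1$ or $|B|_{\rm HS}\le1$. The Hermitian part of $B$ is $\Re B=(B+B^*)/2$. *Symmetric* means $B^\top=B$, also for complex $B$.

Fix $q\in[1,\infty)$ and a compact set $K\subset\mathbb C\setminus[0,\infty)$, and let $z\in K$. The constants in $\lesssim$ and $\asymp$ depend only on $K$, on $q$, and on the constant in (1.5) when that condition is assumed.

## 1. Main results and comparison

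### 1.1 The deterministic equivalent

**Theorem 1.1.** *The system*
$$
\tilde G^z=-\frac1z\Big(I+\frac1n\sum_j\tilde\Gamma_j\Sigma_j\Big)^{-1},\qquad
\tilde\Gamma_i=-\frac1{z\big(1+\frac1n\operatorname{Tr}(\Sigma_i\tilde G^z)\big)},\quad i\in[n],\tag{1.1}
$$
*has exactly one solution with all $\tilde\Gamma_i$ in $\{a-b/z:a,b\ge0\}$.*

### 1.2 Probabilistic bounds

For $\nu\in\{\rm op,HS\}$, the quadratic-form modulus is
$$
M_\nu^{(q)}:=\max_{i\in[n]}\ \sup_{B\in\mathbb C^{p\times p},\ |B|_\nu\le1}\big\|x_i^\top Bx_i-\operatorname{Tr}(\Sigma_iB)\big\|_{L^q}\in[0,\infty].
$$
Throughout, $A\in\mathbb C^{p\times p}$ is deterministic.

#### 1.2.1 Operator-norm route

Partition $[n]$ into classes $I_a$ according to the value $\Sigma^{(a)}$ of $\Sigma_i$. Put $n_a=|I_a|$, $\pi_a=n_a/n$, and
$$
\rho:=1+\frac{|\Sigma|_*^\infty}n,\qquad \tau:=\max_a\frac{1+|\Sigma^{(a)}|_{\rm op}}{1+\pi_a|\Sigma^{(a)}|_{\rm op}}\ge1.
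$$
Since $\min\{1,x\}\le2x/(1+x)$ for $x\ge0$,
$$
\min\{1,\pi_a|\Sigma^{(a)}|_{\rm op}\}\le2\pi_a\tau.\tag{1.2}
$$

**Theorem 1.2** ([Lou26, Theorem 1.4]). *For $q\ge1$,*
$$
\|\operatorname{Tr}(A(G^z-\tilde G^z))\|_{L^q}\lesssim|A|_{\rm op}\,\rho^{3/2}\,\tau\,\big(1+M_{\rm op}^{(q)}\big).\tag{1.3}
$$
*For $q\ge2$,*
$$
\|\operatorname{Tr}(A(G^z-\tilde G^z))\|_{L^q}\lesssim|A|_{\rm op}\,\rho^{3/2}\Big[\frac{\tau M_{\rm op}^{(q)}}{\sqrt n}+\frac{\tau^2+(M_{\rm op}^{(2)})^2}n\Big].\tag{1.4}
$$
*When $K\subset(-\infty,0)$, both bounds hold with $\rho$ in place of $\rho^{3/2}$.*

#### 1.2.2 Hilbert–Schmidt-norm route

Taking the infimum over pairwise commuting real matrices $T_1,\dots,T_n\succeq0$, set
$$
\sigma:=\inf\ \big(1+\dim\operatorname{span}\{T_1,\dots,T_n\}\big)\Big(1+\frac1n\sum_i|\Sigma_i-T_i|_{\rm op}\Big)\ge1.
$$

**Theorem 1.3** ([Lou26, Theorem 1.6]). *Suppose that*
$$
\sqrt p\,|\Sigma|_{\rm HS}^\infty\lesssim n.\tag{1.5}
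$$
*For $q\ge1$,*
$$
\|\operatorname{Tr}(A(G^z-\tilde G^z))\|_{L^q}\lesssim\sigma|A|_{\rm HS}\Big[M_{\rm HS}^{(q)}+\frac{|\Sigma|_{\rm HS}^\infty}n\Big].
$$
*For $q\ge2$,*
$$
\|\operatorname{Tr}(A(G^z-\tilde G^z))\|_{L^q}\lesssim|A|_{\rm HS}\Big[\frac{M_{\rm HS}^{(q)}}{\sqrt n}+\sigma\,\frac{|\Sigma|_{\rm HS}^\infty+\sqrt p\,(M_{\rm HS}^{(2)})^2}n\Big].
$$

### 1.3 Comparison with earlier proofs

The only earlier proof of Theorems 1.2 and 1.3 that we know occupies Sections 2.1–2.2 and 3.1–3.3 of [Lou26], about thirty pages. The quantitative results of [Cho22, Che26, MM26, SD26] concern a common covariance matrix and do not contain these theorems.

For Theorem 1.2, the argument in [Lou26] builds a resolvent calculus for matrix spectral parameters and proves a one-class theorem in that generality. It applies this theorem conditionally to each class after a random change of basis, proves concentration of the resulting conditional pivots, and collects the defects over the successive stages. Here these steps are replaced by Lemma 2.2 and one direct expansion. Theorem 1.3 uses the same expansion, so its separate family of pivots is not needed either. Our other new ingredient is the rank-one correction in Section 3.3.2.

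**Example 1.4** (Why a one-sided bound is not enough). In $\mathbb R^2$, let $V_1=uu^\top$ and $V_2=vv^\top$, with $u=(\sqrt t,0)^\top$ and $v=(\sqrt t,1)^\top$. Put $P=I+V_1+V_2$. Then $|P^{-1/2}V_1P^{-1/2}|_{\rm op}\le1$, whereas $(V_1P^{-1})_{12}=-t^{3/2}/(2+3t)$. So $\operatorname{Tr}(V_1Y)$ cannot be bounded uniformly by $|PY|_*$ for general $Y$. For symmetric $Y$, Lemma 2.2 gives such a bound.

Several ideas are taken from [Lou26] and reproved here, mostly in shorter form:

- sector-valued coefficients, with weighted Cauchy–Schwarz and monotonicity arguments for stability;
- the self-normalized bound on martingale increments;
- class-averaged pivots and the three-term expansion of the bias;
- the two lemmas of Appendix A, and the separate treatment of the top eigenvalue.

For positive definite $P$, Lemma 2.2(ii) follows from the arithmetic–geometric mean inequality of Bhatia and Davis [BD93]. Our proof for non-Hermitian $P$ uses Heinz's integral solution of the Lyapunov equation; see [Bha97, Section VII.2]. The distance $d_i$ in Section 2.2 comes from the hyperbolic metric, as in [AEK19]; see also [Cho22]. The block linearization in Section 3.1 is standard [KY17].

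The paper [Lou26] also treats Stieltjes representations, matrix parameters and resolvent sandwiches. We neither use nor reprove those results.

## 2. Deterministic estimates

Put $S_i:=\Sigma_i/n$. Let $w$ be the square root of $-z$ with $\eta:=\Re w>0$. Then $\eta\asymp|w|\asymp1$ on $K$. The closed convex cone
$$
\mathcal C:=\{aw+b\bar w:a,b\ge0\}
$$
is stable under conjugation, and hence under inversion of its nonzero elements. Every $\zeta\in\mathcal C$ satisfies $|\zeta|\le C_0\Re\zeta$, where $C_0:=|w|/\eta$.

### 2.1 Sectorial matrices and the Lyapunov equation

Call $P$ *sectorial* if it is a finite sum
$$
P=wI+\sum_k\alpha_kV_k,\qquad \alpha_k\in\mathcal C,\quad V_k\succeq0\text{ real}.\tag{2.1}
$$
Then $P$ is symmetric, and $\Re P=\eta I+\sum_k(\Re\alpha_k)V_k$ is real.

**Lemma 2.1** (Resolvent bounds). *Let $P$ be a square matrix with $Q:=\Re P\succeq\eta I$. Then $R:=P^{-1}$ exists, and*
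$$
|Q^{1/2}RQ^{1/2}|_{\rm op}\le1,\qquad|R|_{\rm op}\le1/\eta,\qquad\Re R=R^*QR=RQR^*.
$$
*If $P$ is sectorial, then $\operatorname{Tr}(VR)\in\mathcal C$ for every $V\succeq0$.*

*Proof.* The matrix $Q^{-1/2}PQ^{-1/2}$ is the identity plus a skew-Hermitian matrix, which gives both norm bounds. The identities follow by expanding $R^*(P+P^*)R$ and $R(P+P^*)R^*$. If $P$ is sectorial, then $x^*Rx=(Rx)^*P^*(Rx)\in\mathcal C$ for every $x$. Summing over the eigenvectors of $V$ gives the last claim. ∎

For sectorial $P$ with $Q=\Re P$, define the weighted nuclear norm
$$
|Y|_P:=|Q^{1/2}YQ^{1/2}|_*.
$$

**Lemma 2.2** (Lyapunov bound). *Let $P$ be as in (2.1).*

*(i) Every $Y$ satisfies $|Y|_*+\sum_k|\alpha_k\operatorname{Tr}(V_kY)|\lesssim|Y|_P$.*

*(ii) Every symmetric $Y$ satisfies $|Y|_P\le|PY|_*$.*

*Proof.* (i) By the singular value decomposition, it suffices to take $Y=Q^{-1/2}uv^\top Q^{-1/2}$ with unit vectors $u,v$. Then $|Y|_*\le1/\eta$. Since $\sum_k(\Re\alpha_k)V_k\preceq Q$, Cauchy–Schwarz gives
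$$
\sum_k\Re\alpha_k\,|\operatorname{Tr}(V_kY)|\le\sum_k\Re\alpha_k\,|V_k^{1/2}Q^{-1/2}u|\,|V_k^{1/2}Q^{-1/2}v|\le1.
$$

(ii) For every vector $u$, we have $\frac d{dt}|e^{-tP}u|^2=-2|Q^{1/2}e^{-tP}u|^2$. Thus $e^{-tP}$ decays exponentially, and
$$
\int_0^\infty|Q^{1/2}e^{-tP}u|^2\,dt=\frac{|u|^2}2,\qquad Y=\int_0^\infty e^{-tP}(PY+YP)e^{-tP}\,dt.
$$
Write $PY+YP=\sum_lu_lv_l^\top$ with $\sum_l|u_l||v_l|=|PY+YP|_*$. Since $P$ and $Q$ are symmetric, Cauchy–Schwarz in $t$ gives
$$
|Y|_P\le\sum_l\int_0^\infty|Q^{1/2}e^{-tP}u_l|\,|Q^{1/2}e^{-tP}v_l|\,dt\le\tfrac12|PY+YP|_*.
$$
Finally, $YP=(PY)^\top$ has the same nuclear norm as $PY$. ∎

### 2.2 The fixed point and its stability

For $\gamma\in\mathcal C^n$, put
$$
P_\gamma:=wI+\sum_i\gamma_iS_i,\qquad Q_\gamma:=\Re P_\gamma,\qquad H_\gamma:=P_\gamma^{-1},
$$
and define the *defects*
$$
e_i(\gamma):=1-\gamma_i\big(w+\operatorname{Tr}(S_iH_\gamma)\big).
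$$
By Lemma 2.1, the continuous map $\gamma\mapsto\big((w+\operatorname{Tr}(S_iH_\gamma))^{-1}\big)_i$ preserves the compact convex set $\{\gamma\in\mathcal C^n:\max_i|\gamma_i|\le1/\eta\}$. Brouwer's theorem gives a point $\tilde\gamma$ with $e(\tilde\gamma)=0$. Put $\tilde H:=H_{\tilde\gamma}$. Since $\eta\le|w+\operatorname{Tr}(S_iH_\gamma)|\lesssim\rho$, every zero of $e$ satisfies
$$
\rho^{-1}\lesssim|\gamma_i|\lesssim1,\qquad i\in[n].\tag{2.2}
$$

**Proposition 2.3** (Stability). *Let $\gamma\in\mathcal C^n$ satisfy (2.2), and write $e_i=e_i(\gamma)$. Then*
$$
|H_\gamma-\tilde H|_*\lesssim\sqrt\rho\,\sum_i|e_i|,\qquad
|H_\gamma-\tilde H|_{\rm HS}\lesssim\rho\min\{\sqrt p,|\Sigma|_{\rm HS}^\infty\}\max_i|e_i|.
$$
*If $z<0$, the first bound holds without the factor $\sqrt\rho$.*

*Proof.* Put $t_i=\operatorname{Tr}(S_iH_\gamma)$, $\tilde t_i=\operatorname{Tr}(S_i\tilde H)$, and
$$
b_i=\sqrt{\Re\gamma_i\,\Re\tilde\gamma_i},\qquad d_i=\frac{|\gamma_i-\tilde\gamma_i|}{b_i},\qquad k_{ij}=|\operatorname{Tr}(S_iH_\gamma S_j\tilde H)|.
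$$
Transposition shows that $k_{ij}=k_{ji}$. The resolvent identity gives
$$
H_\gamma-\tilde H=\sum_j(\tilde\gamma_j-\gamma_j)H_\gamma S_j\tilde H,\qquad |t_i-\tilde t_i|\le\sum_jk_{ij}b_jd_j.\tag{2.3}
$$
By Lemma 2.1,
$$
\Re(w+t_i)=\eta+\eta|H_\gamma S_i^{1/2}|_{\rm HS}^2+\sum_j\Re\gamma_j\,|S_j^{1/2}H_\gamma S_i^{1/2}|_{\rm HS}^2,
$$
and likewise for $\tilde t_i$. Apply Cauchy–Schwarz to these two expansions, and use $w+t_i=(1-e_i)/\gamma_i$ and $w+\tilde t_i=1/\tilde\gamma_i$. This yields
$$
\eta+\eta|H_\gamma S_i\tilde H|_*+\sum_jk_{ij}b_j\le\sqrt{\Re(w+t_i)\,\Re(w+\tilde t_i)}\le(1+C_0|e_i|)\frac{b_i}{|\gamma_i\tilde\gamma_i|}.
$$
After multiplication by $d_i$, the right side is $(1+C_0|e_i|)\,|\gamma_i^{-1}-\tilde\gamma_i^{-1}|$. Since $\gamma_i^{-1}-\tilde\gamma_i^{-1}=t_i-\tilde t_i+e_i/\gamma_i$, we obtain from (2.3)
$$
\eta\big(1+|H_\gamma S_i\tilde H|_*\big)d_i+\sum_jk_{ij}b_j(d_i-d_j)\le(1+C_0)|e_i|\Big(\frac1{|\gamma_i|}+\frac1{|\tilde\gamma_i|}\Big).\tag{2.4}
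$$

*Nuclear norm.* Multiply (2.4) by $b_i$ and sum over $i$. The double sum vanishes by symmetry. By (2.3), what remains on the left is at least $\eta|H_\gamma-\tilde H|_*$. The right side is $\lesssim\sqrt\rho\sum_i|e_i|$, by (2.2) and $b_i\le|\gamma_i\tilde\gamma_i|^{1/2}$.

*Hilbert–Schmidt norm.* At an index maximizing $d_i$, the sum in (2.4) is nonnegative. Hence $d:=\max_id_i\lesssim\rho\max_i|e_i|$. From (2.3) we get $|H_\gamma-\tilde H|_{\rm HS}\lesssim d\,|\Sigma|^\infty_{\rm HS}$. For unit vectors $u,v$, (2.3) also gives
$$
|u^\top(H_\gamma-\tilde H)v|\le d\sum_jb_j|S_j^{1/2}H_\gamma u|\,|S_j^{1/2}\tilde Hv|\le d\,|Q_\gamma^{1/2}H_\gamma u|\,|Q_{\tilde\gamma}^{1/2}\tilde Hv|\le d/\eta,
$$
so $|H_\gamma-\tilde H|_{\rm HS}\lesssim d\sqrt p$.

*Negative $z$.* Now $w>0$ and $\mathcal C=[0,\infty)$. Let $\beta_i=\min\{\gamma_i,\tilde\gamma_i\}$. Then $H_\beta\succeq H_\gamma$ and $H_\beta\succeq\tilde H$, and so $e_i(\beta)\le\max\{e_i,0\}$. For any $\alpha\in\mathcal C^n$, the trace of $P_\alpha H_\alpha=I$ reads $w\operatorname{Tr}H_\alpha=p-n+\sum_i(w\alpha_i+e_i(\alpha))$. Therefore
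$$
w|H_\gamma-\tilde H|_*\le w\operatorname{Tr}(2H_\beta-H_\gamma-\tilde H)\le\sum_i\big(2e_i(\beta)-e_i\big)\le3\sum_i|e_i|.\qquad∎
$$

*Proof of Theorem 1.1.* The substitution $\gamma_i=w\tilde\Gamma_i$ turns (1.1) and its constraint into $\gamma\in\mathcal C^n$, $w\tilde G^z=H_\gamma$ and $e(\gamma)=0$. So $\tilde\gamma$ provides a solution, with $\tilde G^z=\tilde H/w$. Any solution has $H_\gamma=\tilde H$ by Proposition 2.3, and hence $\gamma=\tilde\gamma$. ∎

## 3. Probabilistic estimates

### 3.1 Estimates common to both routes

Put $y_i=x_i/\sqrt n$ and
$$
H:=wG^z=\Big(wI+w^{-1}\sum_iy_iy_i^\top\Big)^{-1}.
$$
Let $H_{-i}$ be the same matrix with $y_i$ omitted. Both are inverses of sectorial matrices. The *pivot*
$$
g_i:=(w+y_i^\top H_{-i}y_i)^{-1}
$$
therefore lies in $\mathcal C$, and $|g_i|\le1/\eta$. The Sherman–Morrison formula reads
$$
H=H_{-i}-g_iH_{-i}y_iy_i^\top H_{-i},\qquad Hy_i=wg_iH_{-i}y_i.\tag{3.1}
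$$

#### 3.1.1 Fluctuations

Set $\phi_\nu^{(q)}:=M_\nu^{(q)}$ if $q<2$, and $\phi_\nu^{(q)}:=M_\nu^{(q)}/\sqrt n$ if $q\ge2$. Also set
$$
\phi:=\min\{\phi_{\rm op}^{(1)},\phi_{\rm op}^{(2)}\},\qquad\kappa_\nu:=\min\{\phi_\nu^{(1)},\ \phi_\nu^{(2)}\phi_{\rm op}^{(2)}\}.
$$
Write $\xi_i(B):=y_i^\top By_i-\operatorname{Tr}(S_iB)$. Suppose that $B$ is a function of the columns other than $y_i$, with $|B|_\nu\le1$. Conditioning on those columns gives $\|\xi_i(B)\|_{L^q}\le M_\nu^{(q)}/n$. Moreover,
$$
\big|\mathbb E[g_i^r\,\xi_i(B)]\big|\lesssim\kappa_\nu/n,\qquad r=1,2.\tag{3.2}
$$
The first entry of the minimum follows from $|g_i|\lesssim1$. For the second, subtract $(w+\operatorname{Tr}(S_iH_{-i}))^{-r}$ from $g_i^r$, which does not change the expectation. The difference is $\lesssim|\xi_i(H_{-i})|$, and Cauchy–Schwarz applies.

**Proposition 3.1** (Fluctuations). *For every $J\subset[n]$,*
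$$
\|\operatorname{Tr}(A(H-\mathbb EH))\|_{L^q}\lesssim|A|_{\rm op}\,\phi_{\rm op}^{(q)},\qquad\Big\|\sum_{j\in J}(g_j-\mathbb Eg_j)\Big\|_{L^q}\lesssim\phi_{\rm op}^{(q)}.
$$
*Under (1.5), the first quantity is also $\lesssim|A|_{\rm HS}\,\phi_{\rm HS}^{(q)}$.*

*Proof.* Let
$$
\mathcal L=\begin{pmatrix}wI_p&X/\sqrt n\\-X^\top/\sqrt n&wI_n\end{pmatrix},\qquad\mathcal A=\operatorname{Diag}(A,\alpha_1,\dots,\alpha_n),\qquad|\mathcal A|_{\rm op}\le1.
$$
Delete row and column $p+i$ to obtain $\mathcal L_i$ and $\mathcal A_i$. The upper-left $p\times p$ blocks of $\mathcal L^{-1}$ and $\mathcal L_i^{-1}$ are $H$ and $H_{-i}$. Let $B_i$ be that block of $\mathcal L_i^{-1}\mathcal A_i\mathcal L_i^{-1}$. Schur's formula gives $(\mathcal L^{-1})_{p+i,p+i}=g_i$ and
$$
F:=\operatorname{Tr}(AH)+\sum_j\alpha_jg_j=\operatorname{Tr}(\mathcal A\mathcal L^{-1})=\operatorname{Tr}(\mathcal A_i\mathcal L_i^{-1})+g_i(\alpha_i-y_i^\top B_iy_i).
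$$
Since $\Re\mathcal L_i=\eta I$, Lemma 2.1 gives $|B_i|_{\rm op}\lesssim1$. It also shows that for $y\in\mathbb R^p$, padded with zeros,
$$
|y^\top B_iy|\le|(\mathcal L_i^{-1})^*y|\,|\mathcal L_i^{-1}y|=\eta^{-1}\Re(y^\top H_{-i}y).
$$
Hence $|\operatorname{Tr}(S_iB_i)|\le\eta^{-1}\Re\operatorname{Tr}(S_iH_{-i})$, and
$$
f_i:=\frac{\alpha_i-\operatorname{Tr}(S_iB_i)}{w+\operatorname{Tr}(S_iH_{-i})}
$$
satisfies $|f_i|\le1/\eta$. With this notation,
$$
F=\big[\operatorname{Tr}(\mathcal A_i\mathcal L_i^{-1})+f_i\big]-g_i\,\xi_i(B_i+f_iH_{-i}).
$$
The bracket does not depend on $y_i$. So the increments $\Delta_i$ of the martingale $\mathbb E[F\mid y_1,\dots,y_i]$ satisfy
$$
\|\Delta_i\|_{L^q}\lesssim\|\xi_i(B_i+f_iH_{-i})\|_{L^q}\lesssim M_{\rm op}^{(q)}/n.
$$
For $q<2$, sum these bounds. For $q\ge2$, use Burkholder's inequality [Bur73] in the form $\|\sum_i\Delta_i\|_{L^q}^2\le C_q\sum_i\|\Delta_i\|_{L^q}^2$. In both cases $\|F-\mathbb EF\|_{L^q}\lesssim\phi_{\rm op}^{(q)}$, which contains the first two claims.

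For the last claim, take $\alpha=0$ and $|A|_{\rm HS}\le1$. Then $B_i=H_{-i}AH_{-i}$ and $|f_i|\lesssim|S_i|_{\rm HS}$. Thus $|B_i+f_iH_{-i}|_{\rm HS}\lesssim1+\sqrt p\,|S_i|_{\rm HS}\lesssim1$, and the same argument applies with $M_{\rm HS}^{(q)}$. ∎

#### 3.1.2 Averaged pivots and residuals

It remains to bound the bias $\mathbb EH-\tilde H$. The index $a$ will always denote a class, and a quantity that is constant on $I_a$ carries this index, as in $S_a$. For the rest of the paper, take
$$
\gamma_i=\gamma_a:=\frac1{n_a}\sum_{j\in I_a}\mathbb Eg_j\in\mathcal C,\qquad i\in I_a.
$$
This choice satisfies (2.2), because $\Re\,\mathbb Eg_j\gtrsim\mathbb E|g_j|\ge1/\mathbb E|g_j^{-1}|\gtrsim1/\rho$.

Put $W_a=\sum_{i\in I_a}y_iy_i^\top$, and define the *residual* of class $a$ by
$$
E_a:=w^{-1}\mathbb E[W_aH]-n_a\gamma_aS_a\,\mathbb EH.
$$
The definition of $H$ and the identity $w^{-1}y_i^\top Hy_i=1-wg_i$ give
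$$
\sum_aE_a=P_\gamma(H_\gamma-\mathbb EH),\qquad\operatorname{Tr}E_a=n_a\big[1-\gamma_a(w+\operatorname{Tr}(S_a\mathbb EH))\big].\tag{3.3}
$$
In particular,
$$
n_ae_a(\gamma)=\operatorname{Tr}E_a+n_a\gamma_a\operatorname{Tr}\big(S_a(\mathbb EH-H_\gamma)\big).\tag{3.4}
$$
By (3.1), $w^{-1}y_iy_i^\top H=g_iy_iy_i^\top H_{-i}$. Replace in turn $y_iy_i^\top$ by $S_a$, then $H_{-i}$ by $H$, and then $H$ by $\mathbb EH$. This gives
$$
E_a=N_a+S_a(L_a+D_a),\tag{3.5}
$$
where, with sums over $i\in I_a$,
$$
\begin{aligned}
N_a&:=\sum_i\mathbb E\big[g_i(y_iy_i^\top-S_a)H_{-i}\big],\\
L_a&:=\sum_i\mathbb E\big[g_i(H_{-i}-H)\big]=w^{-2}\,\mathbb E[HW_aH],\\
D_a&:=\mathbb E\Big[\sum_i(g_i-\mathbb Eg_i)\,(H-\mathbb EH)\Big].
\end{aligned}
$$
For deterministic $B$, we have
$$
\begin{aligned}
\operatorname{Tr}(BN_a)&=\sum_i\mathbb E\big[g_i\,\xi_i(H_{-i}B)\big],\\
\operatorname{Tr}(BL_a)&=\sum_i\mathbb E\big[g_i^2\operatorname{Tr}(S_aH_{-i}BH_{-i})+g_i^2\,\xi_i(H_{-i}BH_{-i})\big].
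\end{aligned}\tag{3.6}
$$

### 3.2 Hilbert–Schmidt-norm route

*Proof of Theorem 1.3.* Put $s=|\Sigma|_{\rm HS}^\infty/n$ and $\varepsilon=s+\kappa_{\rm HS}$. By (1.5), $\rho\le1+\sqrt p\,s\lesssim1$. Hence $|\gamma_i|\asymp1$.

Equations (3.2) and (3.6) give $|N_a|_{\rm HS}\lesssim\pi_a\kappa_{\rm HS}$ and $|L_a|_{\rm HS}\lesssim n_a\varepsilon$. In $D_a$, the centered pivot sum is $\lesssim n_a$ almost surely and $\lesssim\phi_{\rm op}^{(2)}$ in $L^2$. So Proposition 3.1 gives $|D_a|_{\rm HS}\lesssim n_a\kappa_{\rm HS}$. By (3.3), (3.5) and Lemma A.1,
$$
|\mathbb EH-H_\gamma|_{\rm HS}\le\sum_a|H_\gamma E_a|_{\rm HS}\lesssim\varepsilon\Big(1+\sum_i|H_\gamma S_i|_{\rm op}\Big)\lesssim\sigma\varepsilon.
$$
The same bounds give $|\operatorname{Tr}E_a|\lesssim n_a(\sqrt p/n+s)\varepsilon$. By (3.4), $\max_i|e_i(\gamma)|\lesssim(\sqrt p/n+s)\sigma\varepsilon$. Proposition 2.3 now yields
$$
|H_\gamma-\tilde H|_{\rm HS}\lesssim\min\{\sqrt p,ns\}\Big(\frac{\sqrt p}n+s\Big)\sigma\varepsilon\le2\sqrt p\,s\,\sigma\varepsilon\lesssim\sigma\varepsilon.
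$$
Adding the fluctuation from Proposition 3.1, we obtain
$$
\|\operatorname{Tr}(A(G^z-\tilde G^z))\|_{L^q}\lesssim|A|_{\rm HS}\big[\phi_{\rm HS}^{(q)}+\sigma(s+\kappa_{\rm HS})\big].
$$
The first claim follows from $\kappa_{\rm HS}\le M_{\rm HS}^{(1)}\le M_{\rm HS}^{(q)}$. The second follows from $\kappa_{\rm HS}\le\sqrt p\,(M_{\rm HS}^{(2)})^2/n$, which holds because $M_{\rm op}^{(2)}\le\sqrt p\,M_{\rm HS}^{(2)}$. ∎

### 3.3 Operator-norm route

Set
$$
\mathcal E:=|\mathbb EH-H_\gamma|_{P_\gamma}+\sum_a|\operatorname{Tr}E_a|.
$$
Lemma 2.2(i) and (3.4) give $|\mathbb EH-H_\gamma|_*+\sum_i|e_i(\gamma)|\lesssim\mathcal E$. By Proposition 2.3,
$$
|\mathbb EH-\tilde H|_*\lesssim\sqrt\rho\,\mathcal E,\qquad\text{and}\qquad|\mathbb EH-\tilde H|_*\lesssim\mathcal E\quad\text{if }z<0.\tag{3.7}
$$

#### 3.3.1 The general bound

**Proposition 3.2.** *We have $\mathcal E\lesssim\kappa_{\rm op}+\rho\tau(1+\phi)$.*

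*Proof.* The matrix $\mathbb EH-H_\gamma$ is symmetric. So Lemma 2.2(ii) and (3.3) give
$$
\mathcal E\le2\sum_a|E_a|_*.
$$
We bound the three terms of (3.5).

- By (3.2) and (3.6), $|N_a|_*\lesssim\pi_a\kappa_{\rm op}$.
- Since $\Re(w^{-1})W_a\preceq\Re(H^{-1})$, Lemma 2.1 gives $|HW_aH|_{\rm op}\lesssim1$. This matrix has rank at most $n_a$. Hence $|L_a|_{\rm op}\lesssim1$ and $|L_a|_*\lesssim n_a$.
- Proposition 3.1 for the pivot sum gives $|D_a|_{\rm op}\lesssim\phi$. Applied instead to $\operatorname{Tr}(B(H-\mathbb EH))$, it gives $|D_a|_*\lesssim n_a\phi$.

By (1.2), $\min\{|S_a|_*,n_a|S_a|_{\rm op}\}\le2\rho\pi_a\tau$. Therefore
$$
|S_aL_a|_*\lesssim\pi_a\rho\tau,\qquad|S_aD_a|_*\lesssim\pi_a\rho\tau\phi.\tag{3.8}
$$
Summing over $a$ finishes the proof. ∎

This already suffices for (1.3), and for (1.4) when $M_{\rm op}^{(2)}\ge\sqrt n$. In the remaining range, only the bound on $S_aL_a$ is too large.

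#### 3.3.2 Small fluctuations

**Proposition 3.3.** *If $M_{\rm op}^{(2)}\le\sqrt n$, then*
$$
\mathcal E\lesssim\rho\Big(\frac{\tau M_{\rm op}^{(2)}}{\sqrt n}+\frac{\tau^2}n\Big).
$$

The large part of $S_aL_a$ comes from the top eigendirection of $S_a$. We absorb it by giving that direction its own coefficient, and then apply Lemma 2.2 to the corrected matrix.

*Proof.* Put $m=M_{\rm op}^{(2)}/n$ and $\varepsilon=\rho\tau\sqrt n\,m$. Then
$$
\phi\le\sqrt n\,m\le1,\qquad\kappa_{\rm op}\le nm^2,\qquad\rho nm^2\le\varepsilon.
$$
Write $S_a=U_a+V_a$, where $U_a=u_au_a^\top$ is the leading rank-one term in a spectral decomposition of $S_a$. We have $|U_a|_*\le\rho$, and Lemma A.2 gives
$$
|U_a|_*|V_a|_{\rm op}+|V_a|_{\rm HS}^2\lesssim m^2.\tag{3.9}
$$
The matrix $H-H_{-i}$ is bounded and has rank at most one. Together with Proposition 3.1, this gives
$$
\mathbb E\big|\operatorname{Tr}(V_a(H_{-i}-\mathbb EH))\big|\lesssim|V_a|_{\rm op}\lesssim1.\tag{3.10}
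$$
Define
$$
\beta_a:=\frac1{w+\operatorname{Tr}(V_a\mathbb EH)},\qquad P^\sharp:=wI+\sum_an_a(\beta_aU_a+\gamma_aV_a).
$$
Then $\beta_a\in\mathcal C$ and $|\beta_a|\le1/\eta$, so $P^\sharp$ is sectorial. Write $Q^\sharp=\Re P^\sharp$ and $H^\sharp=(P^\sharp)^{-1}$.

**Step 1: the corrected residuals.** Put $E_a^\sharp:=E_a-n_a(\beta_a-\gamma_a)U_a\mathbb EH$. By (3.3), $\sum_aE_a^\sharp=P^\sharp(H^\sharp-\mathbb EH)$. By (3.5),
$$
E_a^\sharp=N_a+V_aD_a+V_aL_a+\sum_{i\in I_a}U_a\big(\mathbb E[g_iH_{-i}]-\beta_a\mathbb EH\big).\tag{3.11}
$$
The first two terms have nuclear norm $\lesssim\pi_a\varepsilon$, by the preceding proof and $|V_aD_a|_*\le|S_aD_a|_*$. For the third, use (3.6) with $BV_a$ in place of $B$. Then (3.2) and (3.9) give $|V_aL_a|_*\lesssim n_am^2$.

For the last term, fix $i\in I_a$ and $|B|_{\rm op}\le1$, and set
$$
h=\operatorname{Tr}(BU_aH_{-i}),\qquad B'=hH_{-i}-H_{-i}BU_aH_{-i}.
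$$
By (3.1), $\operatorname{Tr}(BU_aH)=g_i(wh+y_i^\top B'y_i)$. Because $U_a=u_au_a^\top$, the two terms of $B'$ cancel in $\operatorname{Tr}(U_aB')$. Hence $y_i^\top B'y_i=\operatorname{Tr}(V_aB')+\xi_i(B')$, which gives
$$
\operatorname{Tr}(BU_aH)-\frac{g_ih}{\beta_a}
=g_i\Big[h\operatorname{Tr}\big(V_a(H_{-i}-\mathbb EH)\big)-\operatorname{Tr}(V_aH_{-i}BU_aH_{-i})+\xi_i(B')\Big].
$$
Here $|h|+|B'|_{\rm op}\lesssim|U_a|_*\le\rho$. By (3.9), (3.10) and (3.2), the expectation of the right side has modulus $\lesssim\rho m^2$. Multiplying by $\beta_a$ shows that each term of the last sum in (3.11) has nuclear norm $\lesssim\rho m^2$.

Thus $|E_a^\sharp|_*\lesssim\pi_a\varepsilon$, and Lemma 2.2(ii) gives
$$
|\mathbb EH-H^\sharp|_{P^\sharp}\le\sum_a|E_a^\sharp|_*\lesssim\varepsilon.\tag{3.12}
$$

**Step 2: comparison of the coefficients.** For $i\in I_a$,
$$
|w+\operatorname{Tr}(V_aH_{-i})|\lesssim\Re\big(w+\operatorname{Tr}(S_aH_{-i})\big)\le|g_i|^{-1}+|\xi_i(H_{-i})|.
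$$
With (3.10) and $m\le1$, this gives $\mathbb E|g_i/\beta_a|\lesssim1$. Hence $|\gamma_a|\lesssim|\beta_a|$. It follows that $\theta_a:=1-\gamma_a/\beta_a$ is bounded, and that $Q_\gamma\preceq CQ^\sharp$ for some $C\lesssim1$.

Since $Q^\sharp\succeq\eta I+n_a(\Re\beta_a)U_a$, and similarly for $Q_\gamma$, inequality (1.2) gives
$$
|\beta_a|\,|(Q^\sharp)^{-1/2}u_a|^2+|\gamma_a|\,|Q_\gamma^{-1/2}u_a|^2\lesssim\min\{n_a^{-1},|S_a|_{\rm op}\}\le\frac{2\tau}n.\tag{3.13}
$$
The trace identity in (3.3) can be rewritten as
$$
n_a\theta_a=n_a\beta_a\operatorname{Tr}(U_a\mathbb EH)+\operatorname{Tr}E_a^\sharp,\qquad
\operatorname{Tr}E_a=n_a\theta_a^2+(1-\theta_a)\operatorname{Tr}E_a^\sharp.\tag{3.14}
$$
In the first identity, split $\mathbb EH=H^\sharp+(\mathbb EH-H^\sharp)$. Lemma 2.1 and (3.13) give $|\beta_a\operatorname{Tr}(U_aH^\sharp)|\lesssim\tau/n$. By Lemma 2.2(i) and (3.12), the moduli of the remaining terms sum over $a$ to $\lesssim\varepsilon$. Multiplying by $|\theta_a|\lesssim1$ and summing, we find
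$$
\Theta:=\sum_an_a|\theta_a|^2\lesssim\frac\tau n\sum_an_a|\theta_a|+\varepsilon\le\tau\sqrt{\Theta/n}+\varepsilon.
$$
Hence $\Theta\lesssim\tau^2/n+\varepsilon$. By the second identity in (3.14), also $\sum_a|\operatorname{Tr}E_a|\lesssim\tau^2/n+\varepsilon$.

**Step 3: removal of the correction.** The resolvent identity reads
$$
H_\gamma-H^\sharp=\sum_an_a\theta_a\beta_a\,(H_\gamma u_a)(H^\sharp u_a)^\top.
$$
Use Lemma 2.1 and $Q_\gamma\preceq CQ^\sharp$, followed by (3.13) and $|\beta_a/\gamma_a|\lesssim\rho$. This gives
$$
|H_\gamma-H^\sharp|_{P_\gamma}\lesssim\sum_an_a|\theta_a\beta_a|\,|Q_\gamma^{-1/2}u_a|\,|(Q^\sharp)^{-1/2}u_a|
\lesssim\sqrt\rho\,\tau\sqrt{\Theta/n}\le\frac{\rho\tau^2}n+\Theta.
$$
Finally, (3.12) and $Q_\gamma\preceq CQ^\sharp$ give $|\mathbb EH-H^\sharp|_{P_\gamma}\lesssim\varepsilon$. Altogether, $\mathcal E\lesssim\varepsilon+\rho\tau^2/n$. ∎

*Proof of Theorem 1.2.* Proposition 3.1 and (3.7) give
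$$
\|\operatorname{Tr}(A(G^z-\tilde G^z))\|_{L^q}\lesssim|A|_{\rm op}\big(\phi_{\rm op}^{(q)}+\sqrt\rho\,\mathcal E\big),
$$
and the factor $\sqrt\rho$ is absent when $z<0$. Since $\kappa_{\rm op}$ and $\phi$ are at most $M_{\rm op}^{(1)}\le M_{\rm op}^{(q)}$, Proposition 3.2 yields (1.3).

Now let $q\ge2$, so that $M_{\rm op}^{(2)}\le M_{\rm op}^{(q)}$. If $M_{\rm op}^{(2)}\ge\sqrt n$, then $1+\phi\le2M_{\rm op}^{(2)}/\sqrt n$ and $\kappa_{\rm op}\le(M_{\rm op}^{(2)})^2/n$, so Proposition 3.2 yields (1.4). Otherwise (1.4) follows from Proposition 3.3. ∎

## Appendix A. Auxiliary results

Both lemmas are due to Louart [Lou26]. The first proof is a condensed form of the original one. The second uses complex tests with random signs in place of an inductive choice of real tests.

**Lemma A.1** (Commuting approximation). *If $\gamma\in\mathcal C^n$ and $|\gamma_i|\asymp1$ for all $i$, then $\sum_i|H_\gamma S_i|_{\rm op}\lesssim\sigma$.*

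*Proof.* Let $(nT_i)$ be a family allowed in the definition of $\sigma$. Let $r$ be the dimension of its span, and put $\delta=\sum_i|S_i-T_i|_{\rm op}$. With $R=(wI+\sum_j\gamma_jT_j)^{-1}$, we have $H_\gamma=\big(I-H_\gamma\sum_j\gamma_j(S_j-T_j)\big)R$. Hence
$$
\sum_i|H_\gamma S_i|_{\rm op}\lesssim\delta+(1+\delta)\sum_i|RT_i|_{\rm op}.
$$
In a common orthonormal eigenbasis, write $T_i=\operatorname{Diag}(t_{i1},\dots,t_{ip})$. Put $c_{il}=t_{il}/(1+\sum_jt_{jl})$, and let $l(i)$ maximize $c_{il}$. Since $\Re\gamma_j\gtrsim1$, we have $|RT_i|_{\rm op}\lesssim c_{i,l(i)}$.

The nonnegative $n\times n$ matrix $(c_{i,l(j)})_{i,j}$ has rank at most $r$ and column sums at most $1$. It therefore has at most $r$ nonzero eigenvalues, each of modulus at most $1$, and its trace $\sum_ic_{i,l(i)}$ is at most $r$. So $\sum_i|H_\gamma S_i|_{\rm op}\lesssim(1+r)(1+\delta)$, and we take the infimum. ∎

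**Lemma A.2** (Eigenvalues below the top). *Let $y\in\mathbb R^p$ have second-moment matrix $S$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, extended by zeros. Suppose that $\|y^\top By-\operatorname{Tr}(SB)\|_{L^2}\le m|B|_{\rm op}$ for all complex $B$. Then $\lambda_1\lambda_2\le m^2$ and $\sum_{l\ge2}\lambda_l^2\le2m^2$.*

*Proof.* Let $(v_l)$ be a corresponding real orthonormal eigenbasis. For $l\le p/2$, put $f_l=v_{2l-1}+\mathrm iv_{2l}$ and $\zeta_l=f_l^\top y$. Then $\mathbb E|\zeta_l|^2=\lambda_{2l-1}+\lambda_{2l}$ and $\mathbb E\zeta_l^2=\lambda_{2l-1}-\lambda_{2l}$. By Jensen's inequality,
$$
\mathbb E|\zeta_l^2-\mathbb E\zeta_l^2|^2\ge(\mathbb E|\zeta_l|^2)^2-|\mathbb E\zeta_l^2|^2=4\lambda_{2l-1}\lambda_{2l}.
$$
For any choice of signs, $B=\sum_l\pm f_lf_l^\top$ satisfies $|B|_{\rm op}\le2$ and $y^\top By=\sum_l\pm\zeta_l^2$. Squaring the hypothesis and averaging over the signs gives $\sum_l\lambda_{2l-1}\lambda_{2l}\le m^2$. Both claims follow, since $\lambda_{2l}^2+\lambda_{2l+1}^2\le2\lambda_{2l-1}\lambda_{2l}$. ∎
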